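# A Noise Stability View of the Limits of Distance-Preserving Graph Coarsening

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph coarsening is often applied to a whole collection of graphs, in the hope that the distances among them survive. Chen, Yao, Yang, and Chen (2023) bound the change of the Gromov–Wasserstein (GW) distance by one term per graph, which suggests coarsening each graph on its own. This work determines how much is lost by doing so, for every coarsening rule. We use their normalized signless Laplacian and keep a fraction $c$ of the nodes. On correlated random graphs, any shared partition multiplies the squared distance by $c^2$ and has no other effect. In contrast, for every deterministic rule that sees one graph at a time, a random graph has an $o(1)$ perturbation whose coarsening lies at rescaled squared distance at least $1-c^2-o(1)$, where $1$ is the distance of unrelated graphs. We find the optimal constant for every $c$. Under random noise of correlation $\rho$ in dense graphs, we find the best attainable distance exactly when $c\ge1/2$ or $\rho$ is near $1$. For $c=1/2$, a true squared distance $1-\rho$ becomes $1-\rho(1-\frac1\pi\arccos\rho)^2$. As $c\to0$, the best rule retains correlation of order $c^{1-\rho}/\log^\rho(1/c)$, polynomially more than the exact kernel $K$-means solution.

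## 1. Introduction

Many learning problems take a collection of graphs as input. Nearest-neighbor classification, clustering, and retrieval depend on the collection through its pairwise distances, which are expensive to compute when the graphs are large. *Graph coarsening* lowers the cost by merging clusters of nodes into supernodes. For these problems, a coarsening is useful when similar graphs stay similar and different graphs stay different.

Chen et al. (2023) formalize this goal with the Gromov–Wasserstein (GW) distance. Their Theorem 4.4 bounds $|\mathrm{GW}_2^2(G_1^{(c)},G_2^{(c)})-\mathrm{GW}_2^2(G_1,G_2)|$. The two partitions enter the bound only through two spectral differences $\Delta_1$ and $\Delta_2$, one for each graph. Their Remark 4.5 concludes that the graphs of a dataset may be coarsened individually. Their method, kernel graph coarsening (KGC), does so by running weighted kernel $K$-means on a signless Laplacian.

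We ask how far this approach can be improved. Could a better objective, a learned rule, or unlimited computation keep nearby graphs nearby? The obstacle is that two similar graphs must select similar partitions without communicating. We quantify this obstacle through the following contributions.

- We express the GW distance between two coarsened random graphs through one combinatorial statistic, the *overlap* of the two partitions. The formula holds for all partitions at once, so it covers any way of choosing them (Theorem 4.2).

- We show that every deterministic rule separates some nearly identical graphs, and ranks them as farther apart than some very different graphs. We determine the smallest possible separation at every coarsening ratio. It is attained by a rule that never looks at the edges (Theorem 4.4).

- Under random noise, we determine the best retained correlation exactly for mild coarsening or weak noise, and within a factor $9$ in all other cases (Theorem 4.6). A simple degree-based method attains these guarantees. For aggressive coarsening, it polynomially outperforms the exact minimizer of the spectral difference (Section 5).

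## 2. Related Work

Many coarsening methods in machine learning compare a graph with its own coarsening, usually through the Laplacian spectrum (Loukas, 2019; Jin et al., 2020). Béthune et al. (2020) study empirically how spectral distances between different graphs respond to coarsening. Chen et al. (2023) give the pairwise GW bound that is our starting point.

Approximation in the GW space is studied as sketching (Mémoli et al., 2018), quantization (Chowdhury et al., 2021), and greedy coarsening (Taveras et al., 2025). Beier and Eckstein (2026) obtain sharp quantization rates for Euclidean data, including lower bounds. Upper bounds on $\mathrm{GW}_2(G,G^{(c)})$ yield pairwise guarantees by the triangle inequality. Lower bounds on it do not show that the pairwise geometry is lost (see Remark 4.3). We are not aware of earlier sharp bounds on the loss caused by coarsening graphs separately.

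Correlated random graphs are a standard model for graph matching (Pedarsani and Grossglauser, 2011). Wu et al. (2023) analyze the best edge alignment of two such graphs by concentration and a union bound over permutations. Lemma D.3 extends this type of estimate to partitions. Using high-degree nodes as anchors goes back to Babai et al. (1980), and keeping the top-scoring nodes is a common pooling operation (Gao and Ji, 2019).

Our lower bounds borrow two ideas. The first is that concentration of measure produces adversarial examples for every classifier (Mahloujifar et al., 2019). The second is that agreement without communication is limited by noise stability (Bogdanov and Mossel, 2011). The sharp constants come from the Majority Is Stablest theorem (Mossel et al., 2010), which rests on the inequality of Borell (1985). Stability of particular clustering algorithms has also been studied (Peng and Yoshida, 2020). Here we must additionally account for the GW alignment, which can undo part of the disagreement between two partitions.

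## 3. Notations and Preliminaries

This section fixes the model. Appendix A lists the main symbols. Limits are taken as $N\to\infty$, and "whp" means with probability tending to one.

### 3.1. Graphs, coarsened graphs, and the GW distance

A graph $G$ is simple and has node set $[N]$, adjacency matrix $\mathbf A$, and degree matrix $\mathbf D=\mathrm{diag}(d_v)$. Each node has mass $1/N$. The similarity matrix is the normalized signless Laplacian
$$\mathbf S=\mathbf I+\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2},$$
with $0^{-1/2}:=0$. It is positive semi-definite (PSD), and it is the choice made in the GW experiments of Chen et al. (2023).

Let $\mathcal P$ be a partition of $[N]$ into $n$ nonempty clusters, and write $c_N=n/N$. The *profile* of $\mathcal P$ is the multiset of its cluster sizes. The coarsened graph $G^{\mathcal P}$ has a supernode of mass $|P|/N$ for each $P\in\mathcal P$. The similarity of $P$ and $P'$ is the average of $\mathbf S$ over $P\times P'$. The associated projection is
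$$\mathbf\Pi_{\mathcal P}=\sum_{P\in\mathcal P}\mathbf 1_P\mathbf 1_P^\top/|P|.$$

For similarity matrices $\mathbf S,\mathbf S'$ with given node masses,
$$\mathrm{GW}_2^2=\min_{\mathbf T}\sum_{i,j,i',j'}(s_{ij}-s'_{i'j'})^2\,t_{ii'}t_{jj'},$$
where $\mathbf T$ ranges over the couplings of the masses. The function $\mathrm{GW}_2$ is a pseudometric (Chowdhury and Mémoli, 2019).

### 3.2. Correlated random graphs

Let $G_1\sim G(N,p)$ with $p\le1/2$, and let $\rho\in[0,1]$. Independently for each node pair, keep its status with probability $\rho$ and resample it otherwise. Call the result $G_2$. The pair $(G_1,G_2)$ is *$\rho$-correlated*. Set
$$\kappa=\frac{1-p}{p},\qquad \epsilon=\sqrt{\frac{\log N}{Np}},\qquad \eta=\frac{\epsilon}{c_N^2}.$$
**We assume throughout that $\eta\to0$.** At a fixed coarsening ratio, this says that the average degree grows faster than $\log N$.

We normalize the squared distances before and after coarsening as
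$$\delta(G_1,G_2)=\frac{N^2}{2\kappa}\mathrm{GW}_2^2(G_1,G_2),\qquad \tilde\delta(G_1^{\mathcal P},G_2^{\mathcal Q})=\frac{N^2}{2\kappa c_N^2}\mathrm{GW}_2^2(G_1^{\mathcal P},G_2^{\mathcal Q}).$$
Remark 4.3 justifies both factors.

### 3.3. Coarsening rules

**Definition 3.1 (Rule).** A deterministic *coarsening rule* is any map $R$ from graphs on $[N]$ to partitions of $[N]$ into $n$ nonempty clusters. A randomized rule is a distribution over such maps. We write
$$\delta_R(G_1,G_2)=\tilde\delta\big(G_1^{R(G_1)},G_2^{R(G_2)}\big).$$

A rule may depend on $N$, $p$, and $\rho$, and its running time is unrestricted. A randomized rule may use the same seed or independent seeds for the two graphs.

## 4. Graph Coarsening from a Noise Stability View

In Section 4.1, we reduce the GW distance to a question about partitions. We answer that question for worst-case perturbations in Section 4.2 and for random perturbations in Section 4.3. The proofs are in Appendix D.

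### 4.1. Graph distance and the overlap of partitions

**Definition 4.1 (Overlap).** For partitions $\mathcal P,\mathcal Q$ with $n$ clusters each, let
$$\omega(\mathcal P,\mathcal Q)=\frac1n\max_{\mathcal M}\sum_{(P,Q)\in\mathcal M}\frac{|P\cap Q|}{|P|}\in[0,1].$$
Here $\mathcal M$ ranges over the matchings between $\mathcal P$ and $\mathcal Q$ that only match clusters of equal size.

**Theorem 4.2 (Distance formula).** *Let $(G_1,G_2)$ be $\rho$-correlated. Whp, all pairs of partitions $\mathcal P,\mathcal Q$ with $n$ clusters satisfy*
$$\tilde\delta(G_1^{\mathcal P},G_2^{\mathcal Q})\ge1-\rho\,\omega(\mathcal P,\mathcal Q)^2-O(\eta),$$
*and all pairs with the same profile satisfy*
$$\tilde\delta(G_1^{\mathcal P},G_2^{\mathcal Q})=1-\rho\,\omega(\mathcal P,\mathcal Q)^2+O(\eta).$$

**Remark 4.3.** (i) Taking $n=N$ gives $\delta(G_1,G_2)=1-\rho+o(1)$. Taking $\mathcal P=\mathcal Q$ gives the same value for $\tilde\delta$. Thus every shared partition preserves the squared distance up to the factor $c_N^2$.

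(ii) Independent graphs have $\tilde\delta=1+o(1)$ whenever the profiles agree. The value $1$ therefore means "unrelated" on both scales, and we call $1-\tilde\delta$ the *retained correlation*.

(iii) Whp, every partition preserves each of the top $n$ eigenvalues to relative error $o(1)$. At a fixed ratio, $\mathrm{GW}_2^2(G,G^{\mathcal P})$ also exceeds the pairwise squared distances by a factor of order at least $Np$. The bound of Chen et al. (2023) is thus valid here but too large to detect the effects below. See Appendix B.1.

### 4.2. Small worst-case perturbations

A partition with ratio $c$ places at most a fraction $u_k(c)$ of the nodes in clusters of size $k$, where
$$u_1(c)=c,\qquad u_k(c)=\min\Big\{kc,\ \frac{k(1-c)}{k-1}\Big\}\quad(k\ge2).$$
Define
$$\alpha(c)=\max_{k\ge1}\frac{(2u_k(c)-1)_+}{k^2c}.$$
Since $2u_k-1\le u_k^2\le k^2c^2$, we have $\alpha(c)\le c$. Equality holds when $1/c$ is an integer.

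**Theorem 4.4.** *Let $G\sim G(N,p)$ and $n<N$.*

*(a) For every deterministic rule $R$, whp there is a graph $G'$ with*
$$\delta(G,G')=O(\epsilon)\qquad\text{and}\qquad\delta_R(G,G')\ge1-\alpha(c_N)^2-o(1).$$
*Up to relabeling, $G'$ differs from $G$ in $O(\epsilon N^2p)$ node pairs.*

*(b) For every deterministic rule $R$ and fixed $t\in(0,1)$, whp there is a graph $G''$ with $\delta(G,G'')=t+o(1)$ and $\delta_R(G,G'')=t+o(1)$.*

*(c) The constant in (a) is optimal. There is a profile such that, whp, every rule whose outputs all have this profile satisfies, for all graphs $G'$ on $[N]$,*
$$\sqrt{\delta_R(G,G')}\le\sqrt{1-\alpha(c_N)^2}+\frac{\sqrt{\delta(G,G')}}{c_N}+o(1).$$

**Remark 4.5.** (i) Parts (a) and (b) give a failure that no rescaling can repair. Take $c_N=1/5$, the ratio in the classification experiments of Chen et al. (2023). Every deterministic rule then places some graph at true distance $0.95$ from $G$ closer to $G$ than some graph at true distance $o(1)$.

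(ii) Part (c) includes the rule that always returns one fixed partition. Against worst-case perturbations, inspecting the edges gives no advantage.

(iii) For fixed $p$ and a fixed ratio, part (a) uses $O(N^{3/2}\sqrt{\log N})$ edits. Among perturbations that keep the degrees concentrated, as ours do, the exponent $3/2$ is optimal (Appendix B.3).

### 4.3. Random perturbations

We now fix $p\in(0,1/2]$ and $\rho\in[0,1)$, and we let $c_N\to c$. The graphs of a dataset do not come with a common node order. We therefore relabel each graph of a $\rho$-correlated pair by an independent uniform permutation before the rule sees it. The best attainable distance is
$$\delta^*(c,\rho)=\inf\{t:\text{ some sequence of rules has }\delta_R(G_1,G_2)\le t\text{ whp}\}.$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For standard normal variables $\xi,\xi'$ with correlation $\rho$, let
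$$\Gamma_\rho(x)=\Pr[\xi\le\Phi^{-1}(x),\ \xi'\le\Phi^{-1}(x)].$$
For $c\in(0,1)$ and integers $1\le k<1/c$, define
$$\gamma_k=\frac{\Gamma_\rho(kc)}{c},\qquad \theta=\max_{1\le k<1/c}\frac{\min\{1,\gamma_k\}}{k}.$$

**Theorem 4.6.** *For every $c\in(0,1)$,*
$$1-\rho\theta^2\ \le\ \delta^*(c,\rho)\ \le\ 1-\rho\theta^2/9.$$
*If $\Gamma_\rho(c)\ge c/2$, which always holds when $c\ge1/2$, then*
$$\delta^*(c,\rho)=1-\rho\Big(\frac{\Gamma_\rho(c)}{c}\Big)^2.$$
*If $c=0$, then every sequence of rules has $\delta_R(G_1,G_2)\ge1-o(1)$ whp.*

**Remark 4.7.** The following consequences are derived in Appendix B.2.

(i) When the node count is halved, $\delta^*(\tfrac12,\rho)=1-\rho\big(1-\tfrac1\pi\arccos\rho\big)^2$.

(ii) For fixed $c\in(0,1)$ and $\rho\to1$,
$$\delta^*(c,\rho)\sim\frac{2\varphi(\Phi^{-1}(c))}{c\sqrt\pi}\sqrt{1-\rho}.$$
Thus the best rule replaces a small squared distance by a multiple of its square root.

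(iii) For fixed $\rho\in(0,1)$ and $c\to0$,
$$1-\delta^*(c,\rho)\asymp\frac{c^{1-\rho}}{\log^\rho(1/c)},$$
with constants depending only on $\rho$. A method that sees both graphs retains correlation $\rho$ at every fixed ratio (Appendix B.1).

## 5. Degree-Based Coarsening and Weighted Kernel $K$-means

We keep the setting of Section 4.3, with $c\in(0,1)$. The upper bounds in Theorem 4.6 come from the following method.

> **Algorithm 1** Grouped degree coarsening.
>
> **Input:** a graph $G$, the number of clusters $n$, and a group size $k$ with $k(n-1)<N$.
> **Output:** a partition into $n$ clusters.
>
> 1. Let $T$ consist of the $k(n-1)$ nodes of highest degree, with ties broken arbitrarily.
> 2. Split $T$ uniformly at random into $n-1$ clusters of size $k$.
> 3. Put all remaining nodes in one cluster.

**Proposition 5.1.** *For fixed $k<1/c$, the outputs of Algorithm 1 on $G_1$ and $G_2$ have the same profile. Whp, their overlap is at least*
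$$\frac{\gamma_k}{k+2(k-1)\gamma_k}-o(1).$$

**Choice of the group size.** When $c$ is small, a node selected in $G_1$ is unlikely to be selected in $G_2$. However, a single common node makes two supernodes of size $k$ contribute $1/k$ to the sum defining the overlap. The best $k$ is roughly the smallest one for which a typical cluster contains a common node. Up to a logarithmic factor, this is $k=c^{-(1-\rho)/2}$.

**Time complexity.** With counting sort, Algorithm 1 runs in time linear in the number of nodes and edges.

We next compare it with two familiar approaches. KGC aims to minimize the spectral difference $\Delta=\sum_{i\le n}(\lambda_i-\lambda_i^{(c)})$. For uniform masses, this is equivalent to maximizing $\mathrm{Tr}(\mathbf\Pi_{\mathcal P}\mathbf S)$.

**Proposition 5.2 (Exact kernel $K$-means).** *Whp, every global minimizer of $\Delta$ keeps all but $o(N)$ of the $n$ highest-degree nodes as singletons. The minimizers for $G_1$ and $G_2$ have overlap $\gamma_1+o(1)$, so they retain correlation at most $\rho\gamma_1^2+o(1)$.*

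**Proposition 5.3 (Equal clusters).** *Fix $k\ge2$ and let $N=kn$. Every rule whose clusters all have size $k$ satisfies $\delta_R(G_1,G_2)=1-\rho/k^2+o(1)$ whp.*

**Remark 5.4.** (i) When $\gamma_1\ge1/2$, exact kernel $K$-means achieves the optimal overlap. As $c\to0$, it retains correlation $O(c^{2(1-\rho)/(1+\rho)})$. For $\rho\in(0,1)$, this is polynomially smaller than the optimum in Remark 4.7(iii).

(ii) All rules that contract a perfect matching perform alike, however the matching is chosen. Any fixed amount of noise moves the coarsened graphs to distance at least $3/4$.

## 6. Numerical Values

Table 1 evaluates the limiting formulas at $c=1/2$. The entries are values of closed forms; no simulation is involved.

*Table 1. Limiting normalized squared distance after halving the node count.*

| True distance $1-\rho$ | Shared partition | Best separate rule | Any pairing rule |
|---|---|---|---|
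| 0.002 | 0.002 | 0.042 | 0.751 |
| 0.020 | 0.020 | 0.141 | 0.755 |
| 0.100 | 0.100 | 0.340 | 0.775 |
| 0.500 | 0.500 | 0.778 | 0.875 |

## 7. Conclusions

We have measured the cost of coarsening graphs one at a time in the GW space. On random graphs, the cost is governed by the overlap of the two partitions, which no choice of objective can keep near one. We obtained the optimal constant at every ratio for vanishing worst-case perturbations, and in a wide range for random noise.

Three limitations remain. When $\Gamma_\rho(c)<c/2$, our general bounds on the retained correlation differ by a factor $9$. Theorem 4.6 requires a fixed edge density, unlike Theorems 4.2 and 4.4. Finally, all results concern averaging of the normalized signless Laplacian with uniform masses; we do not treat learned reweightings.

## A. List of notations

| Notation | Meaning |
|---|---|
| $\delta,\ \tilde\delta,\ \delta_R$ | normalized squared distances: original, coarsened, and under a rule |
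| $\omega$ | overlap of two partitions |
| $\mathbf J$ | all-ones matrix |
| $\mathbf Z$ | centered adjacency matrix $\mathbf A-p(\mathbf J-\mathbf I)$ |
| $\sigma$ | a permutation, or its matrix, with $\sigma\mathbf 1_Q=\mathbf 1_{\sigma Q}$ |
| $U_k(\mathcal P)$ | union of the clusters of size $k$ |
| $z_v$ | degree score $(d_v-Np)/\sqrt{Np(1-p)}$ |

Matrix norms without a subscript are operator norms. The letter $C$ denotes an absolute constant that may change from line to line. There are at most $N^N$ partitions and at most $N^N$ permutations of $[N]$. Also, $1/(2p)\le\kappa\le1/p$.

## B. Derivations Omitted in the Main Text

### B.1. Spectra and joint coarsening

Lemma D.2 and Fact C.2 give $\|\mathbf S-\mathbf I-\mathbf J/N\|=O(\epsilon)$ whp. The range of $\mathbf\Pi_{\mathcal P}$ contains $\mathbf 1$. Hence both $\mathbf S$ and its compression to that range have eigenvalues $2,1,\dots,1$ up to $O(\epsilon)$. Since $\mathbf\Pi_{\mathcal P}\mathbf S\mathbf\Pi_{\mathcal P}$ has rank at most $n$, Lemma D.1 and the Eckart–Young theorem give
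$$N^2\mathrm{GW}_2^2(G,G^{\mathcal P})\ge(1-o(1))(N-n).$$
In comparison, $N^2\mathrm{GW}_2^2(G_1,G_2)=O(1/p)$.

Now fix $\rho>0$. Equations (3) and (4) with $n=N$ show that whp an optimal permutation for $(G_1,G_2)$ agrees with the true correspondence on all but $O(\epsilon N)=o(n)$ nodes. A method that sees both graphs can carry any partition of $G_1$ to $G_2$ along this permutation. The resulting overlap is $1-o(1)$.

### B.2. The Gaussian quadrant probability

Let $\beta=\sqrt{(1-\rho)/(1+\rho)}$. Differentiating in the threshold and in the correlation gives the standard identities
$$\Gamma_\rho'(\Phi(t))=2\Phi(\beta t),\qquad \Phi(t)-\Gamma_\rho(\Phi(t))=\int_\rho^1\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr.$$
The first shows that $\Gamma_\rho$ is convex. The second shows that it increases with $\rho$. Therefore
$$\Gamma_\rho(ax)\le a\Gamma_\rho(x)\quad(0\le a\le1),\qquad x^2\le\Gamma_\rho(x)\le x.\tag{1}$$
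The second identity also gives $\Gamma_\rho(1/2)=\frac12-\frac1{2\pi}\arccos\rho$, and
$$c-\Gamma_\rho(c)\sim\varphi(\Phi^{-1}(c))\sqrt{(1-\rho)/\pi}\qquad(\rho\to1).$$
Remarks 4.7(i) and (ii) follow.

Inserting $\Phi(t)\sim\varphi(t)/|t|$, as $t\to-\infty$, into the first identity and integrating yields
$$\Gamma_\rho(x)\asymp x^{2/(1+\rho)}\big(\log\tfrac1x\big)^{-\rho/(1+\rho)}\qquad(x\to0).$$
This gives the estimate in Remark 5.4(i). It also shows that the solution of $\Gamma_\rho(x_*)=c$ satisfies $x_*\asymp c^{(1+\rho)/2}\log^{\rho/2}(1/c)$. By (1), every term in the definition of $\theta$ is at most $c/x_*$. The term with $k=\lceil x_*/c\rceil$ equals $1/k\sim c/x_*$. Hence $\theta\sim c/x_*$, which proves Remark 4.7(iii).

### B.3. The number of edits

Fix $p$ and $c\in(0,1)$, and let $R$ be Algorithm 1 with $k=1$. Let $G'$ be nearly regular (Fact C.2) and differ from $G$ in $o(N^{3/2})$ pairs. Then the degree scores satisfy $\|z-z'\|_1=o(N)$. For the selected sets $T,T'$, it follows that $\sum_{T'}z_v\ge\sum_Tz_v-o(N)$. Lemma D.7(b) gives $|T\triangle T'|=o(N)$, so the overlap is $1-o(1)$. Theorem 4.2 with $\rho=1$, Lemma D.2, and (2) now give $\delta_R(G,G')=o(1)$ whp.

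## C. Useful Facts

**Fact C.1 (Bounded differences).** *Let $F$ depend on $M$ independent variables, each of which takes a default value with probability at least $1-q$. Suppose that changing one variable changes $F$ by at most $L$. Then*
$$\Pr[|F-\mathbb EF|\ge s]\le2\exp\Big(-\frac{s^2}{2L^2Mq+2Ls/3}\Big).$$

This is the inequality of Freedman (1975) for the Doob martingale, whose increments are bounded by $L$ and have conditional variance at most $qL^2$. We use it with $M=\binom N2$, $q\le2p$, $L\le4$, and $s=C\epsilon N^2p$. Since $\epsilon^2N^2p=N\log N$ and $\epsilon\to0$, a large enough $C$ makes the bound at most $N^{-4N}$.

**Fact C.2 (Random graphs).** *Whp, $G\sim G(N,p)$ is* nearly regular*, meaning that $|d_v-Np|\le4\epsilon Np$ for all $v$. Whp, $\|\mathbf Z\|\le C\sqrt{Np}$. For fixed $p$, whp the nodes can be partitioned into $O(N/\log N)$ cliques.*

These follow, respectively, from Chernoff's bound, from Lei and Rinaldo (2015, Theorem 5.2), and from Grimmett and McDiarmid (1975) applied to the complement.

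For a real function $f$ of a graph and a $\rho$-correlated pair, let $\mathrm{Stab}_\rho(f)=\mathbb E[f(G_1)f(G_2)]$ and $(\mathrm T_\rho f)(G_1)=\mathbb E[f(G_2)\mid G_1]$. The influence of a node pair $e$ is $\mathrm{Inf}_e(f)=\mathbb E\,\mathrm{Var}_e(f)$.

**Fact C.3 (Majority Is Stablest; Mossel et al., 2010, Theorem 4.4).** *Fix $p$, $\rho<1$, and $\zeta>0$. There is $\tau>0$ such that every $[0,1]$-valued $f$ with all influences at most $\tau$ satisfies $\mathrm{Stab}_\rho(f)\le\Gamma_\rho(\mathbb Ef)+\zeta$.*

**Fact C.4 (Hypercontractivity; O'Donnell, 2014, Chapter 10).** *Fix $p$ and $\rho<1$. There is $h\in(0,1)$, independent of $N$, such that $\mathrm{Stab}_\rho(f)\le\|f\|_{1+h}^2$ for all $f$.*

We also use three classical results.

- A bipartite multigraph with $m$ edges and maximum degree at most $k$ has a matching of size at least $m/k$ (König).
- A graph with $m$ nodes and $e$ edges has an independent set of size at least $m^2/(m+2e)$ (Turán).
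- If a function of a uniform permutation of $m$ items changes by at most $L$ under a transposition, its variance is $O(L^2m)$ (Maurey, 1979).

## D. Proofs of the Main Results

We state each technical lemma where it is first needed. Their proofs are collected in Appendix D.5.

### D.1. Proof of Theorem 4.2

**Lemma D.1.** *For any graphs $G_1,G_2$ on $[N]$ and any partitions $\mathcal P,\mathcal Q$,*
$$N^2\mathrm{GW}_2^2(G_1^{\mathcal P},G_2^{\mathcal Q})=\min_\sigma\|\mathbf\Pi_{\mathcal P}\mathbf S_1\mathbf\Pi_{\mathcal P}-\sigma\mathbf\Pi_{\mathcal Q}\mathbf S_2\mathbf\Pi_{\mathcal Q}\sigma^\top\|_F^2,$$
*where $\sigma$ ranges over permutations. In particular,*
$$\tilde\delta(G_1^{\mathcal P},G_2^{\mathcal P})\le\frac{\|\mathbf S_1-\mathbf S_2\|_F^2}{2\kappa c_N^2}.\tag{2}$$

**Lemma D.2.** *A nearly regular graph satisfies*
$$\mathbf S=\mathbf I+\frac{\mathbf J}{N}+\frac{\mathbf Z}{Np}+\mathbf E,\qquad\|\mathbf E\|_F=O(\epsilon\sqrt\kappa),\qquad\|\mathbf E\|=O(\epsilon).$$
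*If two nearly regular graphs differ in at most $bN^2p$ pairs, then $\|\mathbf S-\mathbf S'\|_F^2=O((b+\epsilon^2)\kappa)$.*

**Lemma D.3.** *Put $\rho_{11}=\rho_{22}=1$ and $\rho_{12}=\rho$. Whp, every matrix of the form $\mathbf K=\mathbf\Pi_{\mathcal P}\sigma\mathbf\Pi_{\mathcal Q}$ satisfies, for $1\le i\le j\le2$,*
$$\langle\mathbf Z_i,\mathbf K\mathbf Z_j\mathbf K^\top\rangle=p(1-p)\big[\rho_{ij}(\mathrm{Tr}\,\mathbf K)^2+O(\epsilon N^2)\big].$$

**Lemma D.4.** *If $r$ clusters of $\mathcal P$ are not clusters of $\mathcal P'$, then $\|\mathbf\Pi_{\mathcal P}-\mathbf\Pi_{\mathcal P'}\|_F^2\ge r^2/(2N)$.*

We work on the events of Fact C.2 and Lemma D.3. Fix $\mathcal P,\mathcal Q,\sigma$, let $\mathbf K=\mathbf\Pi_{\mathcal P}\sigma\mathbf\Pi_{\mathcal Q}$, and define
$$\mathbf X=\mathbf\Pi_{\mathcal P}-\mathbf\Pi_{\sigma\mathcal Q},\qquad \mathbf Y=\frac{\mathbf\Pi_{\mathcal P}\mathbf Z_1\mathbf\Pi_{\mathcal P}-\sigma\mathbf\Pi_{\mathcal Q}\mathbf Z_2\mathbf\Pi_{\mathcal Q}\sigma^\top}{Np}.$$
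Averaging and permuting both leave $\mathbf J$ unchanged. Lemma D.2 therefore gives
$$\|\mathbf\Pi_{\mathcal P}\mathbf S_1\mathbf\Pi_{\mathcal P}-\sigma\mathbf\Pi_{\mathcal Q}\mathbf S_2\mathbf\Pi_{\mathcal Q}\sigma^\top\|_F=\|\mathbf X+\mathbf Y\|_F+O(\eta c_N\sqrt\kappa).\tag{3}$$
Expanding the square and applying Lemma D.3 to $\mathbf\Pi_{\mathcal P}$, $\mathbf\Pi_{\mathcal Q}$, and $\mathbf K$ yields
$$\|\mathbf Y\|_F^2=2\kappa c_N^2\big[1-\rho(\mathrm{Tr}\,\mathbf K/n)^2+O(\eta)\big].\tag{4}$$

We first relate the trace to the overlap. We have
$$\mathrm{Tr}\,\mathbf K=\sum_{P\in\mathcal P}\sum_{Q\in\mathcal Q}\frac{|P\cap\sigma Q|}{|P|}\cdot\frac{|P\cap Q|}{|Q|}.\tag{5}$$
Each inner sum lies in $[0,1]$. If $P=\sigma Q_0$ for some $Q_0\in\mathcal Q$, the inner sum equals $|P\cap Q_0|/|P|$. These pairs $(P,Q_0)$ form an admissible matching in Definition 4.1. Let $r$ be the number of remaining clusters of $\mathcal P$. Then $\mathrm{Tr}\,\mathbf K\le\min\{n,n\omega+r\}$, and so
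$$(\mathrm{Tr}\,\mathbf K/n)^2\le\omega^2+2r/n.\tag{6}$$

We next show that the alignment gains nothing by breaking up clusters. Put $x=\|\mathbf X\|_F$. Lemma D.4 gives $r\le x\sqrt{2N}$. The common clusters cancel in $\mathbf X$, so its rank is at most $2r$. Moreover, $\|\mathbf Y\|\le C(Np)^{-1/2}$. By Young's inequality,
$$2|\langle\mathbf X,\mathbf Y\rangle|\le2\sqrt{2r}\,x\|\mathbf Y\|\le Cx^{3/2}N^{1/4}(Np)^{-1/2}\le\frac{x^2}{2}+\frac{CN}{(Np)^2}.$$
The term $2r/n$ in (6) lowers (4) by at most
$$\frac{4\kappa c_N^2r}{n}\le\frac{4\sqrt2\,\kappa x}{\sqrt N}\le\frac{x^2}{2}+\frac{16\kappa^2}{N}.$$
Both $N/(Np)^2$ and $\kappa^2/N$ are $O(\kappa\epsilon^2)$, hence $O(\kappa c_N^2\eta)$. The two terms $x^2/2$ are absorbed by $\|\mathbf X\|_F^2=x^2$. Thus
$$\|\mathbf X+\mathbf Y\|_F^2\ge2\kappa c_N^2\big[1-\rho\omega^2-O(\eta)\big]$$
for every $\sigma$. With (3) and Lemma D.1, this proves the lower bound.

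Suppose now that the profiles agree. Extend an optimal matching to a size-preserving bijection between the clusters. Choose $\sigma$ to map each $Q$ onto its partner. Then $\mathbf X=0$, and (5) gives $\mathrm{Tr}\,\mathbf K\ge n\omega$. Equations (3) and (4) give the matching upper bound. ∎

### D.2. Proof of Theorem 4.4

Given $\mathcal P$ and $\mathcal Q$, let $I_k=U_k(\mathcal P)\cap U_k(\mathcal Q)$. Form a bipartite multigraph on the size-$k$ clusters of the two partitions, in which each $v\in I_k$ is an edge joining the two clusters that contain it. Let $\nu_k$ be its matching number. Define
$$\chi=\sum_{P\in\mathcal P,\ Q\in\mathcal Q:\ |P|=|Q|}\frac{|P\cap Q|(|P\cap Q|-1)}{|P|^2}.$$

**Lemma D.5.** *We have $|I_k|/k\le\nu_k\le|I_k|$ and*
$$\sum_k\frac{\nu_k}{k}\le n\,\omega(\mathcal P,\mathcal Q)\le\sum_k\frac{\nu_k}{k}+\sqrt{n\chi}.$$

**Lemma D.6.** *(a) For every $\mathcal P$, there is a partition $\mathcal Q$ of the same profile with $\omega(\mathcal P,\mathcal Q)\le\alpha(c_N)+O(n^{-1/2})$.*

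*(b) There is a profile such that any two partitions with this profile have overlap at least $\alpha(c_N)-2/n$.*

Fix a deterministic rule $R$. Let $\mathcal C_{\mathcal P}$ be the set of nearly regular graphs on which $R$ returns $\mathcal P$. Call $\mathcal P$ *popular* if $\Pr[G\in\mathcal C_{\mathcal P}]\ge N^{-2N}$. The classes of all other partitions have total probability at most $N^{-N}$. Hence $R(G)$ is popular whp.

For a popular $\mathcal P$, let $F(G)$ be the least number of pair edits that take $G$ into $\mathcal C_{\mathcal P}$. Apply Fact C.1 with $s=C\epsilon N^2p$. Since $\Pr[F=0]>N^{-4N}$, we must have $\mathbb EF<s$. Therefore $\Pr[F\ge2s]\le N^{-4N}$. A union bound over partitions and permutations shows that whp
$$\text{every relabeling of }G\text{ is within }2s\text{ edits of every popular class }\mathcal C_{\mathcal P}.\tag{7}$$

*Part (a).* Let $\mathcal P=R(G)$, take $\mathcal Q$ from Lemma D.6(a), and choose a permutation $\pi$ with $\pi\mathcal Q=\mathcal P$. By (7), some $G'\in\mathcal C_{\mathcal P}$ is within $2s$ edits of $\pi G$. Lemmas D.1 and D.2 give
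$$\delta(G,G')=O(\epsilon),\qquad\tilde\delta\big((\pi G)^{\mathcal P},G'^{\mathcal P}\big)=O(\eta).$$
The coarsened graph $(\pi G)^{\mathcal P}$ is isomorphic to $G^{\mathcal Q}$. Theorem 4.2 with $\rho=1$ gives
$$\tilde\delta(G^{\mathcal P},G^{\mathcal Q})\ge1-\alpha(c_N)^2-o(1).$$
Since $R(G')=\mathcal P$, the triangle inequality for $\sqrt{\tilde\delta}$ proves (a).

*Part (b).* Draw $G_2$ so that $(G,G_2)$ is $(1-t)$-correlated. Whp, $G_2$ is nearly regular and satisfies (7). Hence some $G''\in\mathcal C_{R(G)}$ is within $2s$ edits of $G_2$. By Theorem 4.2, the pair $(G,G_2)$ has distance $t+o(1)$ both before and after coarsening by the shared partition $R(G)$. As in (a), replacing $G_2$ by $G''$ changes both distances by $o(1)$.

*Part (c).* Use the profile of Lemma D.6(b). Given $G'$, Lemma D.1 provides a relabeling $H=\sigma G'$ with $\|\mathbf S(G)-\mathbf S(H)\|_F^2=2\kappa\,\delta(G,G')$. Put $\mathcal P=R(G)$ and $\mathcal Q=\sigma R(G')$. Theorem 4.2 with $\rho=1$ and inequality (2) give
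$$\tilde\delta(G^{\mathcal P},G^{\mathcal Q})\le1-\alpha(c_N)^2+o(1),\qquad\tilde\delta(G^{\mathcal Q},H^{\mathcal Q})\le\delta(G,G')/c_N^2.$$
The triangle inequality completes the proof. ∎

### D.3. Proof of Theorem 4.6

Condition on the shared seed, if there is one. All estimates below are uniform over rules. Undo the two random relabelings to obtain partitions $\mathcal P_1,\mathcal P_2$ of the common node set. Given the graphs, these partitions are independent. Each is drawn from the same conditional law given its own graph, and this law commutes with node permutations. We bound the expectation of each term in Lemma D.5.

*Step 1: multiple intersections are negligible.* Let $g(G_1)=\mathbb E[(\mathbf\Pi_{\mathcal P_1})_{12}\mid G_1]$. Since
$$\chi\le\sum_{u\ne v}(\mathbf\Pi_{\mathcal P_1})_{uv}(\mathbf\Pi_{\mathcal P_2})_{uv},$$
symmetry gives $\mathbb E\chi\le N^2\,\mathrm{Stab}_\rho(g)$. Take $h$ from Fact C.4. Jensen's inequality, symmetry, and the concavity of $y^{1-h}$ give
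$$\mathbb Eg^{1+h}\le\mathbb E\sum_{P\in\mathcal P_1}\frac{|P|(|P|-1)}{N(N-1)}|P|^{-1-h}\le\frac1{N^2}\mathbb E\sum_{P\in\mathcal P_1}|P|^{1-h}\le\frac{n^h}{N^{1+h}}.$$
Fact C.4 now yields
$$\mathbb E\chi\le n^{2h/(1+h)}=o(n).\tag{8}$$

*Step 2: each size class has limited stability.* Let $a_k$ be the expected fraction of clusters of size $k$, so that $\sum_ka_k=1$. Let $f_k(G_1)=\Pr[1\in U_k(\mathcal P_1)\mid G_1]$. Then $\mathbb Ef_k=ka_kc_N$ and $\mathbb E|I_k|=N\,\mathrm{Stab}_\rho(f_k)$. Consequently,
$$\frac{\mathbb E\nu_k}{n}\le\min\Big\{a_k,\ \frac{\mathrm{Stab}_\rho(f_k)}{c_N}\Big\}.\tag{9}$$

Fix $b\in(\sqrt\rho,1)$. The function $\mathrm T_bf_k$ takes values in $[0,1]$ and has mean $\mathbb Ef_k$. By its Fourier expansion, its influences sum to at most $\max_jjb^{2j}$. It is invariant under all permutations that fix node $1$. Under these permutations, every node pair has an orbit of size at least $N-1$. Hence every influence is $O_b(1/N)$, and Fact C.3 gives
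$$\mathrm{Stab}_\rho(f_k)=\mathrm{Stab}_{\rho/b^2}(\mathrm T_bf_k)\le\Gamma_{\rho/b^2}(\mathbb Ef_k)+o(1).$$
Letting $b\to1$ and using the uniform continuity of $\Gamma$, we obtain
$$\mathrm{Stab}_\rho(f_k)\le\Gamma_\rho(ka_kc_N)+o(1).\tag{10}$$

*Step 3: summing over sizes.* Suppose that $c>0$. For each of the finitely many $k<1/c$, inequalities (1), (9), and (10) give
$$\frac{\mathbb E\nu_k}{kn}\le a_k\frac{\min\{1,\gamma_k\}}{k}+o(1)\le a_k\theta+o(1).$$
For $k\ge1/c$, we have $\mathbb E\nu_k/(kn)\le a_kc\le a_k\gamma_1\le a_k\theta$. Together with (8) and Lemma D.5, this proves
$$\mathbb E\,\omega(\mathcal P_1,\mathcal P_2)\le\theta+o(1).\tag{11}$$
By uniformity, (11) also holds after averaging over a shared seed.

If $\delta_R\le t$ whp, Theorem 4.2 forces $\rho\omega^2\ge1-t-o(1)$ whp. By (11), this requires $1-t\le\rho\theta^2$. Hence $\delta^*\ge1-\rho\theta^2$.

Suppose instead that $c=0$, and put $k_*=c_N^{-(1-h)/2}$. Fact C.4 gives $\mathrm{Stab}_\rho(f_k)\le(ka_kc_N)^{2/(1+h)}$. Then (9) yields
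$$\frac{\mathbb E\nu_k}{n}\le a_k\min\{1,(k/k_*)^{2/(1+h)}\}\le\frac{a_kk}{k_*}.$$
Thus $\mathbb E\omega\le1/k_*+o(1)\to0$, and Theorem 4.2 gives $\delta_R\ge1-o(1)$ whp.

*Step 4: the upper bounds.* Apply Proposition 5.1 with the $k$ that attains $\theta$. The overlap is whp at least
$$\frac{\gamma_k}{k(1+2\gamma_k)}-o(1)\ge\frac\theta3-o(1).$$
The profiles agree, so Theorem 4.2 gives $\delta^*\le1-\rho\theta^2/9$. If $\gamma_1\ge1/2$, every term with $k\ge2$ is at most $\gamma_1$, so $\theta=\gamma_1$. Proposition 5.1 with $k=1$ attains this overlap. Finally, $\gamma_1\ge c$ by (1), so this case includes all $c\ge1/2$. ∎

### D.4. Proofs of Propositions 5.1–5.3

**Lemma D.7.** *Fix $p$, $\rho<1$, and $y\in(0,1)$. Let $T_i$ consist of the $m=(y+o(1))N$ nodes of highest degree in $G_i$. Whp:*

*(a) $|T_1\cap T_2|=(\Gamma_\rho(y)+o(1))N$.*

*(b) Let $z$ be the degree scores of $G_1$. Every $x\in[0,1]^N$ with $\sum_vx_v=m$ and $\langle x,z\rangle\ge\langle\mathbf 1_{T_1},z\rangle-o(N)$ satisfies $\|x-\mathbf 1_{T_1}\|_1=o(N)$.*

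**Proof of Proposition 5.1.** The profile does not depend on the graph. Condition on the selected sets $T_1,T_2$, and let $I=T_1\cap T_2$. By Lemma D.7(a), we may assume $|I|=(\gamma_k+o(1))n$.

In each partition, the expected number of pairs of $I$ that share a cluster is
$$\binom{|I|}{2}\frac{k-1}{k(n-1)-1}=\Big(\frac{\gamma_k^2(k-1)}{2k}+o(1)\Big)n.$$
A transposition changes this count by at most $2k$, so the count is within $o(n)$ of its mean whp.

Join two nodes of $I$ if they share a cluster in either partition. An independent set in this graph is a matching in the multigraph that defines $\nu_k$. Turán's bound gives
$$\frac{\nu_k}{n}\ge\frac{\gamma_k}{1+2\gamma_k(k-1)/k}-o(1).$$
The claim follows from $\omega\ge\nu_k/(kn)$. ∎

**Proof of Proposition 5.2.** Constants in this proof may depend on $p$. For a partition $\mathcal P$ and $v\in P\in\mathcal P$, let $x_v=1/|P|$. Then $\sum_vx_v=n$. With $w_v=d_v^{-1/2}$,
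$$\mathrm{Tr}(\mathbf\Pi_{\mathcal P}\mathbf S)-n\le\sum_P\frac1{|P|}\sum_{u\ne v\in P}w_uw_v=\sum_v\frac{1-x_v}{d_v}-\sum_P\frac1{2|P|}\sum_{u,v\in P}(w_u-w_v)^2.$$
Equality holds when all clusters are cliques.

In a nearly regular graph, $|z_v|=O(\sqrt{\log N})$ and $(w_u-w_v)^2=O(\log N/N^2)$. Also,
$$\frac1{d_v}=\frac1{Np}-\frac{b\,z_v}{N^{3/2}}+O\Big(\frac{\log N}{N^2}\Big),\qquad b=\frac{\sqrt{1-p}}{p^{3/2}}.$$
Hence, for a number $B$ that does not depend on $\mathcal P$,
$$\mathrm{Tr}(\mathbf\Pi_{\mathcal P}\mathbf S)\le B+bN^{-3/2}\langle x,z\rangle+O(\log N/N).\tag{12}$$
For partitions into cliques, (12) is an equality up to the same error.

Let $T$ be the set of the $n$ highest-degree nodes. By Fact C.2, partition the nodes into $q=O(N/\log N)$ cliques. Remove the top $n-q$ nodes from their cliques and make them singletons. Split clusters further until there are exactly $n$. All clusters are still cliques, and the corresponding vector $x^0$ satisfies $\|x^0-\mathbf 1_T\|_1\le2q$. Therefore
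$$\langle x^0,z\rangle\ge\langle\mathbf 1_T,z\rangle-O(N/\sqrt{\log N}).$$

By (12), every maximizer of the trace has $\langle x,z\rangle\ge\langle\mathbf 1_T,z\rangle-o(N)$. Lemma D.7(b) gives $\|x-\mathbf 1_T\|_1=o(N)$. A node that is not a singleton has $x_v\le1/2$. Thus all but $o(N)$ nodes of $T$ are singletons, and only $o(N)$ other clusters remain.

Applying this to both graphs gives $n\omega=|T_1\cap T_2|+o(N)$. Lemma D.7(a) and Theorem 4.2 finish the proof. ∎

**Proof of Proposition 5.3.** Here $I_k=[N]$, so Lemma D.5 gives $\nu_k=n$ and $1/k\le\omega\le1/k+\sqrt{\chi/n}$. By (8), $\omega=1/k+o(1)$ whp. The profiles agree, so Theorem 4.2 gives the claim. ∎

### D.5. Proofs of the technical lemmas

**Proof of Lemma D.1.** Let $\mathbf M_1=\mathbf\Pi_{\mathcal P}\mathbf S_1\mathbf\Pi_{\mathcal P}$ and $\mathbf M_2=\mathbf\Pi_{\mathcal Q}\mathbf S_2\mathbf\Pi_{\mathcal Q}$. Their entries are the similarities of the corresponding supernodes. A coupling of the uniform node masses can be summed over clusters. Conversely, a coupling of the supernode masses can be spread evenly within clusters. Both operations preserve the cost. Hence $N^2\mathrm{GW}_2^2$ is the minimum of
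$$\|\mathbf M_1\|_F^2+\|\mathbf M_2\|_F^2-2\|\mathbf M_1^{1/2}\mathbf B\mathbf M_2^{1/2}\|_F^2$$
over doubly stochastic matrices $\mathbf B$. This function is concave, so its minimum is attained at a permutation matrix, as in Maron and Lipman (2018). Inequality (2) follows by taking $\sigma=\mathbf I$. ∎

**Proof of Lemma D.2.** Let $\mathbf E_0=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}-\mathbf A/(Np)$. Its entries are at most $C\epsilon a_{uv}/(Np)$ in absolute value. Near regularity gives $\|\mathbf A\|_F^2=O(N^2p)$ and $\|\mathbf A\|=O(Np)$. Hence $\|\mathbf E_0\|_F=O(\epsilon/\sqrt p)$ and $\|\mathbf E_0\|=O(\epsilon)$. Since $\mathbf E=\mathbf E_0-\mathbf I/N$, the first claim follows. The second follows from $\|\mathbf A-\mathbf A'\|_F^2/(Np)^2\le2b/p$. ∎

**Proof of Lemma D.3.** The matrix $\mathbf K$ is doubly stochastic. Distinct node pairs are independent, so
$$\mathbb E\langle\mathbf Z_i,\mathbf K\mathbf Z_j\mathbf K^\top\rangle=\rho_{ij}\,p(1-p)\sum_{u\ne v}(K_{uu}K_{vv}+K_{uv}K_{vu}).$$
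The last sum equals $(\mathrm{Tr}\,\mathbf K)^2+O(N)$.

Regard the inner product as a function of one variable per node pair, namely its status in both graphs. Each variable equals "absent in both" with probability at least $1-2p$. All entries of $\mathbf K\mathbf Z_j\mathbf K^\top$ and $\mathbf K^\top\mathbf Z_i\mathbf K$ lie in $[-1,1]$. Changing one variable, first in the left argument and then in the right, therefore changes the function by at most $4$. Fact C.1 and a union bound over at most $N^{3N}$ triples $(\mathcal P,\mathcal Q,\sigma)$ prove the lemma. ∎

**Proof of Lemma D.4.** Let $P\in\mathcal P\setminus\mathcal P'$ and $u\in P$. Let $P'$ be the cluster of $u$ in $\mathcal P'$. Row $u$ of $\mathbf\Pi_{\mathcal P}-\mathbf\Pi_{\mathcal P'}$ has squared norm $|P\triangle P'|/(|P||P'|)$. Since $P'\ne P$,
$$|P'|\le|P|+|P\triangle P'|\le2|P|\,|P\triangle P'|.$$
So the row contributes at least $1/(2|P|^2)$, and the rows of $P$ together contribute at least $1/(2|P|)$. The sizes of the $r$ clusters sum to at most $N$. The Cauchy–Schwarz inequality gives the claim. ∎

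**Proof of Lemma D.5.** The multigraph has $|I_k|$ edges and maximum degree at most $k$, which gives the bounds on $\nu_k$. A matched pair of size-$k$ clusters with $j\ge1$ common nodes contributes $1/k+(j-1)/k$ to $n\omega$. This gives the lower bound. For the upper bound, the terms $1/k$ sum to at most $\sum_k\nu_k/k$. There are at most $n$ terms $(j-1)/k$, and their squares sum to at most $\chi$. Hence their sum is at most $\sqrt{n\chi}$. ∎

**Proof of Lemma D.6.** Write $u_k=u_k(c_N)$. If a partition has $m$ clusters of size $k$, then $m\le n$ and $(k-1)m\le N-n$. Hence $|U_k|\le u_kN$.

(a) Arrange the nodes on a cycle so that every cluster and every set $U_k(\mathcal P)$ is an interval. Let $\mathcal Q_0$ be the rotation of $\mathcal P$ by $\lfloor N/2\rfloor$. An interval of length $\ell$ meets its rotation in $(2\ell-N)_+$ nodes, which form at most two intervals. So at most one set $I_k$ is nonempty. If there is none, the overlap is zero and we are done.

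Otherwise, call this set $I$. It has at most $(2u_k-1)N$ nodes and meets at most $|I|/k+4$ clusters of $\mathcal P$. Obtain $\mathcal Q$ from $\mathcal Q_0$ by permuting the nodes of $I$ uniformly at random. This changes neither the profile nor any set $U_j$. Thus $\nu_k\le|I|/k+4$, and all other $\nu_j$ vanish.

If $|I|=1$, then $\chi=0$. Otherwise, at most $|I|(k-1)$ ordered pairs of $I$ share a cluster of $\mathcal P$. Each of them shares a cluster of $\mathcal Q$ with probability at most $(k-1)/(|I|-1)$. Hence $\mathbb E\chi\le2$. For an outcome with $\chi\le2$, Lemma D.5 gives
$$n\omega\le\frac{(2u_k-1)N}{k^2}+4+\sqrt{2n}\le n\,\alpha(c_N)+O(\sqrt n).$$

(b) Let $k$ attain $\alpha(c_N)$, and put $m=\lceil u_kN/k\rceil-1$. Then $1\le n-m\le N-km$. So $m$ clusters of size $k$ can be completed to a partition with $n$ clusters. Any two partitions with its profile satisfy
$$|I_k|\ge2km-N\ge(2u_k-1)N-2k.$$
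Lemma D.5 gives $n\omega\ge|I_k|/k^2\ge n\,\alpha(c_N)-2$. ∎

**Proof of Lemma D.7.** By the central limit theorem, the two degree scores of a node converge in law to $(\xi,\xi')$. The scores of two different nodes share only one summand, so they converge jointly to independent copies. By Chebyshev's inequality, the empirical distribution of the $N$ score pairs converges in probability to the law of $(\xi,\xi')$. This law is continuous and invariant under negation, which proves (a).

The same convergence shows that whp every interval of fixed length $2\zeta$ contains at most $(\zeta+o(1))N$ of the scores $z_v$. Let $\tau=\min_{v\in T_1}z_v$. The vectors $x$ and $\mathbf 1_{T_1}$ have the same sum, so
$$\langle\mathbf 1_{T_1}-x,z\rangle=\sum_v|\mathbf 1_{T_1}(v)-x_v|\,|z_v-\tau|.$$
The left side is $o(N)$ by assumption. Therefore $\|x-\mathbf 1_{T_1}\|_1\le(\zeta+o(1))N+o(N)/\zeta$. Letting $\zeta\to0$ proves (b). ∎
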